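# On Convergence of Whittle Index Q-Learning in Weakly Communicating Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Whittle index Q-learning (Avrachenkov & Borkar 2022), a two-timescale algorithm for average-reward restless bandits, learns the indices of every indexable weakly communicating arm. Its existing theory needs a state that is reachable under all policies, so that the action values are determined by the subsidy. Our proof does without this property, and it neither projects the iterates nor assumes that they are bounded. We also find the rate. For standard fast and slow step sizes $\alpha_n$ and $\beta_n$, the error is almost surely $O(\sqrt{\beta_n/\alpha_n})$. On a three-state arm this order is exact and the action values never converge. The worst-case error is therefore of order $1/\sqrt{\log n}$ with step sizes of the originally proposed form, and no polynomial Robbins–Monro step sizes attain $n^{-1/4}$. Finally, if some indices are allowed to be infinite, the estimate of a finite index can diverge.

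## 1 Introduction

In a restless bandit, an agent activates a limited number of arms at each step. Every arm is a Markov decision process (MDP) that keeps evolving whether or not it is activated. The usual approach is due to Whittle (1988). One pays a single arm a subsidy for being passive, and defines the index of a state as the subsidy at which the preferred action there changes. The arms with the largest indices are then activated. When the dynamics are unknown, the indices must be learned.

Avrachenkov & Borkar (2022) gave the standard model-free algorithm for the average-reward objective. It runs RVI Q-learning (Abounadi, Bertsekas, & Borkar 2001) on a fast timescale and moves the subsidy toward indifference on a slow timescale. Their convergence theorem assumes that some state is reachable from all states under every stationary policy. Later analyses use discounting (Robledo et al. 2022), or add rates and function approximation under ergodicity assumptions (Xiong & Li 2023).

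The reachability assumption fails whenever an arm can be held in one place by acting and in another by resting. Such an arm may still be communicating and indexable. Indexability beyond the unichain case was formalized by Gast, Gaujal, & Khun (2023), in their study of computing indices from a known model. Whether the learning algorithm works for these arms has, to our knowledge, been open.

For a *fixed* reward function, RVI Q-learning is known to converge in weakly communicating MDPs (Wan & Sutton 2022; Wan, Yu, & Sutton 2024; Yu, Wan, & Sutton 2025). Rates for fixed-reward problems have also been studied (Kar et al. 2026; Zurek & Chen 2026). A moving subsidy creates two further difficulties. First, the equilibria of the fast iteration form a set that jumps as the subsidy varies, and the jump can occur exactly at the index. The classical two-timescale theorems require a unique Lipschitz equilibrium (Borkar 1997; Lakshminarayanan & Bhatnagar 2017). Second, their set-valued extensions assume bounded iterates (Yaji & Bhatnagar 2020), and we will see that boundedness can fail.

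In this paper, we prove convergence for all indexable weakly communicating arms and determine the worst-case rate. The proof has two main steps. The first shows that any approximate solution of the optimality equation points toward the index, provided its Bellman error is small relative to the distance from the subsidy to the index. The second bounds the accumulated Bellman error of the fast dynamics, with constants that do not depend on the subsidy. Neither step needs the action values to settle.

## 2 Preliminaries

An arm has a finite state set $\mathcal S$, actions $0$ (passive) and $1$ (active), transition probabilities $p(s'\mid s,a)$, and bounded rewards with means $r(s,a)$. Let $\mathcal I=\mathcal S\times\{0,1\}$ and $m=|\mathcal I|$. We write $e$ for the all-one vector, $\chi$ for the indicator of the passive pairs, $\|\cdot\|$ for the maximum norm, and $\mathrm{sp}(q)=\max q-\min q$. Also, $x^\pm=\max(\pm x,0)$.

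Throughout, the arm is *weakly communicating*. That is, it has a closed set of states, each reachable from the others under some policy, and all remaining states are transient under every policy.

For a subsidy $\lambda$, let $r_\lambda=r+\lambda\chi$ and
$$T_\lambda q(s,a)=r_\lambda(s,a)+\sum_{s'}p(s'\mid s,a)\max_{a'}q(s',a').$$
There is exactly one scalar $g(\lambda)$, the optimal reward rate, for which the optimality equation
$$T_\lambda q-q=g(\lambda)e \tag{1}$$
has a solution (Puterman 1994, Chapters 8–9). Two solutions need not differ by a multiple of $e$ (Schweitzer & Federgruen 1978).

A deterministic policy $\pi$ induces a transition matrix on $\mathcal I$, given by $P_\pi((s,a),(s',a'))=p(s'\mid s,a)\mathbf 1\{a'=\pi(s')\}$. Let $\mathcal M$ be the finite set of stationary distributions of the recurrent classes of these matrices. Since $T_\lambda q\ge r_\lambda+P_\pi q$, we have
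$$\langle\mu,T_\lambda q-q\rangle\ge\langle\mu,r_\lambda\rangle\qquad(\mu\in\mathcal M), \tag{2}$$
with equality if $\mu$ comes from a policy that is greedy for $q$. Applying (2) to a solution of (1) gives $g(\lambda)=\max_{\mu\in\mathcal M}\langle\mu,r_\lambda\rangle$. So $g$ is piecewise linear, with slopes in $[0,1]$. Let $\Gamma(\lambda)$ be the smallest positive value of $g(\lambda)-\langle\mu,r_\lambda\rangle$ over $\mu\in\mathcal M$, or $\infty$ if there is none.

Following Gast et al. (2023), we say that state $s$ *has index* $W_s\in[-\infty,\infty]$ if every solution $q$ of (1) satisfies
$$q(s,1)>q(s,0)\ \text{ when }\lambda<W_s,\qquad q(s,1)<q(s,0)\ \text{ when }\lambda>W_s .$$
We call the arm *indexable* if every state has a finite index. Finiteness expresses Whittle's requirement that the set of passive states grow from the empty set to all of $\mathcal S$.

## 3 Convergence Results

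The algorithm keeps a table $Q_n$ and a subsidy $\lambda_n$ for each target state $k$. We fix $k$ and write $W=W_k$ and $D(q)=q(k,1)-q(k,0)$. For $i\in\mathcal I$, the updates are
$$Q_{n+1}(i)=Q_n(i)+\alpha_n(i)\Big(R_{n+1}(i)+\lambda_n\chi(i)+\max_{a}Q_n(S_{n+1}(i),a)-f(Q_n)-Q_n(i)\Big), \tag{3}$$
$$\lambda_{n+1}=\lambda_n+\beta_nD(Q_n). \tag{4}$$
The step sizes $\alpha_n(i)\ge0$ may depend on the history, including the tables of other target states. They are zero for pairs that are not updated. Given the history, an updated pair $i$ receives a next state with law $p(\cdot\mid i)$ and a reward with mean $r(i)$.

**Assumption 1.** The function $f$ is $L$-Lipschitz, and for some $\sigma>0$, $f(q+xe)=f(q)+\sigma x$ for all $q$ and $x$.

Avrachenkov & Borkar take $f$ to be the average of the entries.

**Assumption 2.** The sequences $\alpha_n>0$ and $\beta_n\ge0$ are deterministic, with $\sum\alpha_n=\sum\beta_n=\infty$, $\sum\alpha_n^2<\infty$, and $\beta_n/\alpha_n\to0$.

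Let $t_n=\sum_{l<n}\alpha_l$ and $\delta_n=\sqrt{\beta_n/\alpha_n}$.

**Assumption 3.** Almost surely, for every $i$ and $T$, we have $\alpha_n(i)=O(\alpha_n)$ and
$$\max_{n':\,0\le t_{n'}-t_n\le T}\ \Big|\sum_{l=n}^{n'-1}(\alpha_l(i)-\alpha_l)\Big|\to0 .$$

This is the balance property on which the asynchronous theory of RVI Q-learning rests (Borkar 1998; Yu et al. 2025). It holds for *synchronous* updates, $\alpha_n(i)=\alpha_n$. It also holds in the following two cases, where $\nu$ counts the visits to the updated pair.

- The step is $A/\nu$ and the visit frequencies have positive limits. Here $\alpha_n\sim A/n$, and $\log\nu-\log n$ converges.
- The step is $A/(\nu\log(\nu+1))$ and the frequencies have positive lower limits. Here $\alpha_n\sim A/(n\log n)$, and $\log\log\nu-\log\log n\to0$. This case covers $\epsilon$-greedy control of a communicating arm.

**Theorem 1.** If the arm is indexable and Assumptions 1–3 hold, then almost surely $\lambda_n\to W$. Moreover, $Q_n$ is bounded, and each of its limit points solves (1) with $\lambda=W$ and satisfies $f(q)=g(W)$.

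For rates, we consider the two usual families of step sizes. The first has the orders used by Avrachenkov & Borkar.

**Assumption 4.** For constants $A,B>0$ and all large $n$, either

(i) $\alpha_n=A/n$ and $\beta_n=B/(n\log n)$, or

(ii) $\alpha_n=An^{-\gamma}$ and $\beta_n=Bn^{-\gamma'}$, with $1/2<\gamma<\gamma'\le1$.

**Theorem 2.** Suppose that the arm is indexable and Assumptions 1–4 hold. In case (i), and in case (ii) with $\gamma'=1$, suppose also that $B>K$, where $K$ is the arm-dependent constant of Lemma 2. Then almost surely
$$|\lambda_n-W|=O\big(\sqrt{\beta_n/\alpha_n}\big).$$

**Theorem 3.** There is an indexable communicating arm with three states, and a target state, such that the following holds. Under Assumptions 1, 2 and 4, with synchronous updates and any initial values, almost surely
$$\limsup_{n\to\infty}\frac{|\lambda_n-W|}{\sqrt{\beta_n/\alpha_n}}>0,$$
and neither $Q_n$ nor $D(Q_n)$ converges.

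The rate is thus $1/\sqrt{\log n}$ in case (i) and $n^{-(\gamma'-\gamma)/2}$ in case (ii). Every polynomial exponent below $1/4$ is attainable, and $1/4$ is not.

The last theorem shows that Theorem 1 needs all the indices to be finite, and not only the one being learned.

**Theorem 4.** (a) Let $\alpha_n$ be as in Assumption 2 and let $\beta_n=2\alpha_n/(13+t_n)$, which satisfies that assumption. There is a communicating five-state arm, in which every state has an index and $W_k=0$, on which the synchronous algorithm gives $\lambda_n\to\infty$ from suitable initial values.

(b) Suppose only that state $k$ has an index $W\in[-\infty,\infty]$ and that Assumptions 1–3 hold. If (4) is projected onto a compact interval, then $\lambda_n$ converges almost surely to the point of that interval nearest to $W$.

## 4 Characterization of Approximate Solutions

This section studies the mean update of (3), $h(q,\lambda)=T_\lambda q-q-f(q)e$. We split it as $h=u+ce$, where
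$$u(q,\lambda)=T_\lambda q-q-g(\lambda)e,\qquad c(q,\lambda)=g(\lambda)-f(q).$$
Apply (2) once with an optimal $\mu$ and once with a $\mu$ from a greedy policy. This gives $\min u\le0\le\max u$, and hence
$$|c|\le\|h\|,\qquad\|u\|\le2\|h\|. \tag{5}$$
The functions $h,u,c$ are Lipschitz in $(q,\lambda)$. From now on, $C$ denotes a constant that depends only on the arm and on $f$. Its value may change from line to line.

The first lemma rests on the fact that the zero-reward optimality equation has only constant solutions (Wan & Sutton 2022, Lemma 3). We include a short proof of that fact.

**Lemma 1.** For all $q$ and $\lambda$, $\mathrm{sp}(q)\le C(1+|\lambda|+\|u\|)$ and $\|q\|\le C(1+|\lambda|+\|h\|)$.

*Proof.* Let $T^0$ be the Bellman operator with all rewards zero. Suppose $T^0q=q$, and put $v=\max_aq(\cdot,a)$. The states that minimize $v$ within the closed communicating set form a set closed under both actions. So $v$ is constant on the communicating set. Under a greedy policy, $v$ is harmonic and the chain is absorbed in that set. Thus $v$, and hence $q$, is constant.

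By homogeneity and compactness of $\{q:\min q=0,\max q=1\}$, we get $\mathrm{sp}(q)\le C\|T^0q-q\|$ for all $q$. Since $T^0q-q=u-r_\lambda+g(\lambda)e$, the first bound follows. For the second, use (5) and
$$\sigma\min q=g(\lambda)-c-f\big(q-(\min q)e\big).\qquad\square$$

The next lemma is an error bound in the style of Hoffman (1952). It replaces the continuity of the solution in $\lambda$.

**Lemma 2.** If the arm is indexable, there is a constant $K>0$ such that, for all $q$ and $\lambda$,
$$(\lambda-W)^+\le K\big(\|u\|+D(q)^-\big),\qquad(W-\lambda)^+\le K\big(\|u\|+D(q)^+\big).$$
In particular, if $\lambda\ne W$ and $\|u\|\le|\lambda-W|/(2K)$, then $D(q)$ has the sign of $W-\lambda$ and $|D(q)|\ge|\lambda-W|/(2K)$.

*Proof.* We prove the first inequality. The second follows by exchanging the actions and negating $\lambda$. Let $P_a$ be the state transition matrix of action $a$.

*The passive chain has one recurrent class.* Fix $\lambda>\max_sW_s$, a solution $q$ of (1), and a vector $\psi$ with $P_0\psi=\psi$. For $x\in\mathbb R$, put $q_x(s,a)=q(s,a)+x(P_a\psi)(s)$. If the passive action is greedy everywhere for $q_x$, then $\max_aq_x(\cdot,a)=\max_aq(\cdot,a)+x\psi$, so $q_x$ solves (1). Conversely, if $q_x$ solves (1), indexability makes the passive action strictly greedy everywhere.

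The set of $x$ for which $q_x$ solves (1) is therefore open, closed, and nonempty, so it is $\mathbb R$. By Lemma 1, $\psi$ must be constant. Hence $P_0$ has a single recurrent class.

*The problem with reward $\chi$.* Here the optimal rate is $1$. For any solution $q$, the vector $v=\max_aq(\cdot,a)$ satisfies $v=\max(P_0v,P_1v-1)$. Its minimizers form a $P_0$-closed set, because $v\ge P_0v$. So do its maximizers, because $P_1v-1<\max v$. Both sets contain the recurrent class. Thus $v$ is constant and $D(q)=-1$.

*The error bound.* Let $u(q,\lambda,w)$ be defined as $u(q,\lambda)$, with $r$ replaced by $wr$ in both $T_\lambda$ and $g$. On the polyhedral cone $\{(q,\lambda,w):w\ge0,\ \lambda\ge wW\}$, consider
$$F=\|u(q,\lambda,w)\|+D(q)^-,\qquad G=\lambda-wW.$$
Both functions are nonnegative, positively homogeneous, and piecewise linear. Moreover, $F=0$ implies $G=0$. For $w>0$ this follows from the definition of the index, and for $w=0$ from the previous paragraph.

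Divide the cone into finitely many polyhedral cones on which $F$ is linear. Choose $K$ so that $G\le KF$ on their finitely many generators. Then $G\le KF$ throughout, and setting $w=1$ finishes the proof. $\square$

We now turn to the ODE with a frozen subsidy,
$$\dot q(t)=h(q(t),\lambda). \tag{6}$$
Write $h(t),u(t),c(t)$ for the values along a solution. For fixed rewards, convergent value iteration is known to converge geometrically (Schweitzer & Federgruen 1979). We need bounds that stay uniform as $\Gamma(\lambda)\to0$. The proof places geometric weights on sorted coordinates, a device used for other iterations by Voráček & Werner (2024) and Amir, Nazarov, & Peres (2025).

**Lemma 3.** There are constants $C,\kappa>0$ such that the following hold for every $\lambda$ and every solution of (6).

(a) $\|h(t)\|\le C\|h(0)\|$. If $2\|h(0)\|<\Gamma(\lambda)$, then $\|h(t)\|\le C\exp(-\kappa t)\|h(0)\|$.

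(b) For each $\bar\lambda$, there is a $C$-Lipschitz function $\Psi_{\bar\lambda}(q,\lambda)$ such that, for almost every $t$,
$$\frac d{dt}\Psi_{\bar\lambda}(q(t),\lambda)\le-\|h(t)\|+C|\lambda-\bar\lambda|.$$

(c) $\|h(t)\|\le C(1+|\lambda|+\|q(0)\|)/t$.

*Proof.* A maximum of finitely many locally Lipschitz functions of $t$ has, almost everywhere, the derivative of any function attaining it. So for almost every $t$, with $P=P_\pi$ for a policy $\pi$ greedy for $q(t)$,
$$\dot u=(P-I)u,\qquad\frac d{dt}|c|\le-\sigma|c|+L\|u\|. \tag{7}$$
Since $P$ is stochastic, $\|u(t)\|$ is nonincreasing. Together with (5) and (7), this proves the first claim of (a).

Let $p_*$ be the smallest positive transition probability, and let $\theta=p_*/3$. Sort the entries of $z=u^+$ as $z_1\ge\dots\ge z_m$, and index $P$ in the same order. Define $E(u)=\sum_j\theta^jz_j$. This is the maximum of the weighted sum over all orderings, so $E$ is Lipschitz. Also, $\theta\|u^+\|\le E(u)\le\|u^+\|$.

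By the equality case of (2), the stationary distribution $\mu$ of any recurrent class of $P$ satisfies
$$\langle\mu,u\rangle=\langle\mu,r_\lambda\rangle-g(\lambda)\le0. \tag{8}$$
Hence $\{u>0\}$ contains no nonempty $P$-closed set. In particular, $z_m=0$.

We have $\dot z\le(P-I)z$ almost everywhere. Expanding each difference $z_l-z_i$ into consecutive gaps gives
$$\frac d{dt}E(u)\le\sum_{j=1}^{m-1}(z_j-z_{j+1})\Big[\sum_{l\le j<i}\theta^iP_{il}-\sum_{i\le j<l}\theta^iP_{il}\Big].$$
The first inner sum is at most $\theta^{j+1}/(1-\theta)\le\theta^jp_*/2$. If $z_j>z_{j+1}$, the first $j$ coordinates are positive and so do not form a closed set. The second inner sum is then at least $\theta^jp_*$. With $\kappa_0=\theta^mp_*/2$, we obtain
$$\frac d{dt}E(u)\le-\kappa_0\|u^+\|. \tag{9}$$

If $2\|h(0)\|<\Gamma(\lambda)$, then $\|u(t)\|<\Gamma(\lambda)$ for all $t$, so the quantity in (8) is zero. Then $\{u<0\}$ contains no nonempty closed set either, and (9) also holds for $-u$. Thus $\|u(t)\|\le\theta^{-1}\exp(-\kappa_0t)\|u(0)\|$. Now (7) gives the second claim of (a), with $\kappa=\min(\kappa_0,\sigma)/2$.

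For (b), choose $\bar\mu\in\mathcal M$ optimal at $\bar\lambda$. By (2), $\langle\bar\mu,u\rangle\ge-|\lambda-\bar\lambda|$. Since $e-m\bar\mu$ is orthogonal to $e$,
$$\frac d{dt}\langle e-m\bar\mu,q\rangle=\langle e,u\rangle-m\langle\bar\mu,u\rangle\le2m\|u^+\|-\|u\|+m|\lambda-\bar\lambda|.$$
Define
$$\Psi_{\bar\lambda}=\Big(1+\frac L\sigma\Big)\Big(\frac{2m}{\kappa_0}E(u)+\langle e-m\bar\mu,q\rangle\Big)+\frac{|c|}\sigma .$$
By (7) and (9), its derivative is at most $-\|u\|-|c|+C|\lambda-\bar\lambda|$. This proves (b).

Finally, (a) and (b) with $\bar\lambda=\lambda$ give
$$t\|h(t)\|\le C\int_0^t\|h(s)\|\,ds\le C\|q(t)-q(0)\|.$$
By Lemma 1 and (a), the right side is at most $C(1+|\lambda|+\|q(0)\|)$. $\square$

## 5 Proof of Theorems 1–2

We compare the iterates with (6) on blocks of time, measuring errors relative to the size of the iterates, as in Borkar & Meyn (2000). All statements in this section hold almost surely. The constants in $O(\cdot)$ and $o(\cdot)$, unlike $C$, may depend on the sample path and the block length.

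Fix $T\ge1$. Let $n_0=0$, and let $n_{j+1}$ be the first $n$ with $t_n\ge t_{n_j}+T$. Put
$$H_j=\|h(Q_{n_j},\lambda_{n_j})\|,\qquad\ell_j=1+|\lambda_{n_j}|,\qquad N_j=\ell_j+\|Q_{n_j}\|.$$
Let $\varepsilon_j$ be the largest value of $\delta_n^2$ in block $j$.

The noise in (3) is built from finitely many bounded martingale differences $\xi$, namely $R_{n+1}(i)-r(i)$ and $\mathbf 1\{S_{n+1}(i)=s'\}-p(s'\mid i)$. Let $\eta_j$ be the largest absolute value of a partial sum $\sum\alpha_n(i)\xi_{n+1}$ within block $j$. These series converge because $\sum\alpha_n(i)^2<\infty$. Hence $\eta_j\to0$.

**Lemma 4.** Let $q_j$ solve (6) with subsidy $\lambda_{n_j}$ and $q_j(t_{n_j})=Q_{n_j}$. Under Assumptions 1–3, uniformly over $n_j\le n\le n_{j+1}$,
$$|\lambda_n-\lambda_{n_j}|=O(\varepsilon_jN_j),\qquad\|Q_n-q_j(t_n)\|=o(H_j)+O\big((\eta_j+\varepsilon_j)N_j\big).$$

*Proof.* Each increment of $(Q_n,\lambda_n)$ is $O(\alpha_n(1+|\lambda_n|+\|Q_n\|))$. By Gronwall's inequality, the size and the total variation of the iterates over the block are $O(N_j)$. The first claim follows from (4). Summation by parts shows that the accumulated noise $Z_n$ in (3) is $O(\eta_jN_j)$.

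With sums over $n_j\le l<n$, coordinate $i$ of $Q_n-q_j(t_n)$ equals
$$\sum\alpha_l(i)\big[h(Q_l,\lambda_l)-\dot q_j(t_l)\big](i)+\sum(\alpha_l(i)-\alpha_l)\,\dot q_j(t_l)(i)+\Big[\sum\alpha_l\dot q_j(t_l)-\int_{t_{n_j}}^{t_n}\dot q_j\Big](i)+Z_n(i).$$
By Lemma 3(a), both $\|\dot q_j\|$ and the Lipschitz constant of $\dot q_j$ are at most $CH_j$. The second term is therefore $o(H_j)$, by Assumption 3 and summation by parts. The third term is $o(H_j)$ because $\alpha_l\to0$. The first term is $O\big(\sum\alpha_l\|Q_l-q_j(t_l)\|+\varepsilon_jN_j\big)$. Another application of Gronwall's inequality finishes the proof. $\square$

**Lemma 5.** Under Assumptions 1–3, $\|h(Q_n,\lambda_n)\|=o(1+|\lambda_n|)$ and $\|Q_n\|=O(1+|\lambda_n|)$. Indexability is not needed.

*Proof.* We have $H_j\le CN_j$, and Lemma 1 gives $N_j\le C(\ell_j+H_j)$. By Lemmas 3(c) and 4, for large $j$,
$$H_{j+1}\le\rho(\ell_j+H_j),\qquad\ell_{j+1}\ge\ell_j-\tfrac14(\ell_j+H_j),\qquad\text{where }\rho=C/T.$$
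Take $T$ large enough that $\rho\le1/4$. Then
$$H_{j+1}-4\rho\ell_{j+1}\le2\rho(H_j-\ell_j)\le2\rho(H_j-4\rho\ell_j).$$
Since $\ell_j\ge1$, eventually $H_j\le5\rho\ell_j$, and so $N_j\le C\ell_j$.

Within block $j$, Lemmas 3(a) and 4 now give $\|h(Q_n,\lambda_n)\|\le CH_j+o(\ell_j)$ and $1+|\lambda_n|=(1+o(1))\ell_j$. Hence
$$\limsup_n\frac{\|h(Q_n,\lambda_n)\|}{1+|\lambda_n|}\le\frac CT.$$
Let $T\to\infty$ through the integers. The second claim follows from Lemma 1. $\square$

**Proof of Theorem 1.** Put $V_n=|\lambda_n-W|$ and fix $\zeta>0$. Suppose that $n$ is large and $V_n\ge\zeta$. By Lemma 5 and (5), we have $\|u(Q_n,\lambda_n)\|\le V_n/(2K)$ and $\beta_n|D(Q_n)|\le V_n$. Lemma 2 then gives
$$V_{n+1}\le\Big(1-\frac{\beta_n}{2K}\Big)V_n. \tag{10}$$
If $n$ is large and $V_n<\zeta$, then $V_{n+1}\le2\zeta$. Because $\sum\beta_n=\infty$, it follows that $\limsup V_n\le2\zeta$. So $\lambda_n\to W$. By Lemma 5, $Q_n$ is bounded and $h(Q_n,\lambda_n)\to0$, and (5) gives the remaining claims. $\square$

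**Proof of Theorem 2.** We show that (10) holds as soon as $V_n$ exceeds a fixed multiple of $\delta_n$. By Theorem 1, $N_j=O(1)$. Fix $T$ so that the factor $C\exp(-\kappa T)$ in Lemma 3(a) is at most $1/4$. We use three observations.

First, under Assumption 4, $\delta_n$ is of exact order $t_n^{-x}$ for some $x\in(0,1/2]$. It therefore changes by only a bounded factor when $t_n$ changes by $O(1/\delta_n)$.

Second, the sum of $\alpha_n^2$ over block $j$ is $O(\alpha_{n_j})$. Apply the maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma, with $\alpha_n(i)$ truncated at each integer multiple of $\alpha_n$ in turn. This gives $\eta_j=O(\sqrt{\alpha_{n_j}\log n_j})$. Since $\alpha_n^2\log n=O(\beta_n)$, we have $\eta_j=O(\delta_{n_j})$.

Third, each function $g(\lambda)-\langle\mu,r_\lambda\rangle$ is nonnegative and is affine on a small interval on either side of $W$. On each side it either vanishes or is at least a positive multiple of $|\lambda-W|$. Thus
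$$\Gamma(\lambda)\ge|\lambda-W|/C\quad\text{for }\lambda\text{ near }W. \tag{11}$$

Now take a late block $j$, and put $\delta=\delta_{n_j}$ and $J=\lceil1/\delta\rceil$. Over blocks $j-J,\dots,j$, the subsidy varies by $O(J\delta^2)=O(\delta)$. Because $h$ is Lipschitz, solutions of (6) satisfy $\|h(t)\|\ge\exp(-Ct)\|h(0)\|$. So the integral of $\|\dot q_l\|$ over block $l$ is at least $H_l/C$.

Apply Lemma 3(b) with $\bar\lambda=\lambda_{n_j}$, together with Lemma 4. For $j-J\le l<j$,
$$\Psi_{\bar\lambda}(Q_{n_{l+1}},\lambda_{n_{l+1}})-\Psi_{\bar\lambda}(Q_{n_l},\lambda_{n_l})\le-H_l/C+o(H_l)+O(\delta).$$
Summing gives $\sum_{l=j-J}^{j-1}H_l=O(1)$. So one of these blocks has $H_l=O(\delta)$.

Lemmas 3(a) and 4 also give, for these $l$,
$$2H_l<\Gamma(\lambda_{n_l})\quad\Longrightarrow\quad H_{l+1}\le H_l/2+O(\delta). \tag{12}$$
Choose $M_0$, independent of $j$, such that some $H_l\le M_0\delta$ and the last term of (12) is at most $M_0\delta/2$.

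Suppose that $V_n\ge M\delta_n$ for some $n$ in block $j$. If $M$ is large enough, (11) gives $\Gamma(\lambda_{n_l})>2M_0\delta$ in all these blocks. Then (12) carries the bound $H_l\le M_0\delta$ forward to $l=j$. By Lemmas 3(a) and 4, $\|u(Q_n,\lambda_n)\|=O(\delta_n)$, with a constant that does not depend on $M$. Also, $\beta_n|D(Q_n)|=o(\delta_n)$. After increasing $M$ if necessary, Lemma 2 yields (10).

The conditions on the step sizes ensure that $\delta_{n+1}\ge(1-\beta_n/(2K))\delta_n$ for large $n$. So $V_n/\delta_n$ does not increase at a step where it is at least $M$. At any other late step, $V_{n+1}/\delta_{n+1}\le2M$. The ratio is therefore bounded. $\square$

Theorems 3 and 4 are proved in the appendix.

## 6 Conclusions

Whittle index Q-learning finds the indices of every indexable weakly communicating arm, although its action values may move along the solution set forever. That motion limits the accuracy to the square root of the ratio of the two step sizes. When infinite indices are present, the subsidy can run away, and projection prevents this. Our convergence results retain the usual balance condition on the updates, and our negative results are proved for synchronous updates. We have not treated unbalanced updates or tried to optimize the dependence of the constants on the arm.

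## A Proofs

### A.1 Proof of Theorem 3

The subsidy and the free coordinate of the solution set will form an undamped oscillator. Similar oscillations are familiar in Lagrangian methods for constrained reinforcement learning (Stooke, Achiam, & Abbeel 2020).

**The arm.** Three states $\mathsf L,\mathsf M,\mathsf R$ lie on a line. The active action moves one step right and the passive action one step left. A move off the line leaves the state unchanged. The mean reward is $-1$ at $\mathsf M$ and $0$ elsewhere. Each observed reward has independent additive noise, uniform on $[-1,1]$. The target is $k=\mathsf M$.

The arm is communicating, and $g(\lambda)=\max(0,\lambda)$. Let $q$ solve (1) with $\lambda>0$, and put $v=\max_aq(\cdot,a)$. Then:

- $q(\mathsf R,1)=v(\mathsf R)-\lambda<v(\mathsf R)$, so $v(\mathsf R)=q(\mathsf R,0)=v(\mathsf M)$.
- $q(\mathsf M,1)=v(\mathsf R)-1-\lambda<v(\mathsf M)$, so $v(\mathsf M)=q(\mathsf M,0)=v(\mathsf L)-1$.
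- $q(\mathsf L,1)=v(\mathsf M)-\lambda<v(\mathsf L)$.

So the passive action is strictly greedy everywhere. The case $\lambda<0$ is the mirror image, and all three indices are $0$. By Theorem 1, $\lambda_n\to0$, $Q_n$ is bounded, and $h(Q_n,\lambda_n)\to0$.

**Reduction to a linear recursion.** Put
$$D_n=D(Q_n),\qquad X_n=Q_n(\mathsf R,1)-Q_n(\mathsf L,0),\qquad G_n=D_n-X_n,$$
and let $v_n=\max_aQ_n(\cdot,a)$. Taking differences of coordinates of $h(Q_n,\lambda_n)\to0$ gives
$$Q_n(\mathsf M,1)=Q_n(\mathsf R,1)-1+o(1),\qquad Q_n(\mathsf M,0)=Q_n(\mathsf L,0)-1+o(1).$$
Hence $G_n\to0$. In the same way,
$$Q_n(\mathsf R,0)-Q_n(\mathsf R,1)=v_n(\mathsf M)-v_n(\mathsf R)+o(1)\le|X_n|-1+o(1),$$
and the same upper bound holds for $Q_n(\mathsf L,1)-Q_n(\mathsf L,0)$. So for large $n$, whenever $|X_n|\le1/2$, staying is greedy at both end states. At those steps,
$$X_{n+1}=X_n+\alpha_n(-\lambda_n+\xi_{n+1}),\qquad\lambda_{n+1}=\lambda_n+\alpha_n\delta_n^2(X_n+G_n). \tag{13}$$
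Here $\xi_{n+1}$ is the reward noise at $(\mathsf R,1)$ minus that at $(\mathsf L,0)$. The series $\sum\alpha_n\xi_{n+1}$ converges. At every step we also have
$$G_{n+1}=(1-\alpha_n)G_n+\alpha_n(\xi'_{n+1}-\xi_{n+1}), \tag{14}$$
where $\xi'_{n+1}$ is the noise at $(\mathsf M,1)$ minus that at $(\mathsf M,0)$.

**The events $\{D_n\to0\}$ and $\{\lambda_n=o(\delta_n)\}$ coincide almost surely.** Consider the window from $n$ to the first $n'$ with $t_{n'}-t_n\ge1/\delta_n$. By the first observation in the proof of Theorem 2, the sum of $\beta_l$ over this window is of exact order $\delta_n$.

Suppose $D_n\to0$. Then $X_n\to0$, so (13) eventually holds at every step. The subsidy varies by $o(\delta_n)$ over the window. Summing (13) gives
$$o(1)=X_{n'}-X_n=-\lambda_n(t_{n'}-t_n)+o(1),$$
so $\lambda_n=o(\delta_n)$.

Conversely, suppose that $\lambda_n=o(\delta_n)$ and that $X_n\ge2\omega$ for infinitely many $n$, where $0<\omega\le1/4$. The increments of $X$ tend to zero. By (13), $X$ moves by only $o(1)$ during any run of steps that it spends in $[\omega,2\omega]$ within a window. For large such $n$, it therefore stays above $\omega$ throughout the window. The subsidy then rises by at least a fixed multiple of $\delta_n$, which is a contradiction. The case $X_n\le-2\omega$ is the same. So $X_n\to0$ and $D_n\to0$.

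**This event has probability zero.** On it, (13) eventually holds at every step and $X_n^2+\lambda_n^2/\delta_n^2\to0$. The difference $(x_n,y_n)$ of two solutions of (13) with the same inputs $\xi$ and $G$ satisfies
$$x_{n+1}^2+\frac{y_{n+1}^2}{\delta_n^2}=(1+\alpha_n^2\delta_n^2)\Big(x_n^2+\frac{y_n^2}{\delta_n^2}\Big).$$
Since $\delta_n$ eventually decreases, $x_n^2+y_n^2/\delta_n^2$ is eventually nondecreasing.

Fix a large deterministic $\bar n$. Condition on the history up to step $\bar n$, on $G_{\bar n+1}$, and on all the noise with index greater than $\bar n+1$. This determines $\lambda_{\bar n+1}$ and, by (14), all later inputs. At most one value of $X_{\bar n+1}$ then starts a solution of (13) with $X_n^2+\lambda_n^2/\delta_n^2\to0$.

The conditional law of $X_{\bar n+1}$ has no atoms. This is because $(X_{\bar n+1},G_{\bar n+1})$ has a joint density given the history, and the later noise is independent of both. So that one value has probability zero. A countable union over $\bar n$ proves the claim.

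Thus, almost surely, $\limsup|\lambda_n|/\delta_n>0$ and $D_n\not\to0$. A nonzero limit of $D_n$ is impossible, because $\lambda_n$ converges and $\sum\beta_n=\infty$. Hence neither $D_n$ nor $Q_n$ converges. $\square$

### A.2 Proof of Theorem 4

**Part (a).** The states are $1,\dots,5$, the target is $k=1$, and all transitions and rewards are deterministic. The active action follows the cycle $1\to2\to3\to4\to5\to1$ with reward $0$. The passive action moves from $1$ to $3$ with reward $0$. At states $2,3,4,5$ it stays in place, with rewards $-1,-7,-7,0$ respectively. The arm is communicating, and comparing its cycles gives $g(\lambda)=\max(0,\lambda)$.

Let $q$ solve (1), and put $v=\max_aq(\cdot,a)$.

- For $s=2,3,4$, we have $q(s,0)-v(s)=r(s,0)+\lambda-g(\lambda)<0$. So $W_s=+\infty$.
- Consequently $D(q)=v(2)-v(3)-\lambda=-g(\lambda)-\lambda$. So $W_1=0$.
- For $\lambda<0$, $q(5,0)=v(5)+\lambda<v(5)$. For $\lambda>0$, $q(5,1)=v(5)-3\lambda<v(5)$. So $W_5=0$.

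For $\tau\ge13$, define $q_\tau$ by the following table.

| $s$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $q_\tau(s,0)$ | $7-7\tau$ | $2-\tau$ | $-7\tau$ | $1-4\tau$ | $0$ |
| $q_\tau(s,1)$ | $7-5\tau$ | $11-11\tau$ | $12-8\tau$ | $4-4\tau$ | $16-9\tau$ |

The greedy action is active at states $1$ and $4$ and passive elsewhere. Substitution gives
$$T_{4\tau}q_\tau-q_\tau=4\tau e+\frac{dq_\tau}{d\tau},\qquad D(q_\tau)=2\tau .$$
Put $\tau_n=13+t_n$, and start from $Q_0=q_{13}$ and $\lambda_0=52$. The vector $q_\tau$ is affine in $\tau$, and $\beta_n\cdot2\tau_n=4\alpha_n$. By induction, $Q_n-q_{\tau_n}$ is a multiple of $e$ and $\lambda_n=4\tau_n\to\infty$.

Finally, $\beta_n/\alpha_n\to0$ and $\sum_{l<n}\beta_l\ge2\log(\tau_n/13)\to\infty$. So Assumption 2 holds.

**Part (b).** Lemmas 4 and 5 use (4) only through the bound $|\lambda_{n+1}-\lambda_n|\le2\beta_n\|Q_n\|$, which survives projection. So $Q_n$ is bounded and $h(Q_n,\lambda_n)\to0$.

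Let $w$ be the point of the interval nearest to $W$, and fix $\zeta>0$. Along the steps with $\lambda_n\ge w+\zeta$, every limit point $(q,\lambda)$ solves (1) with $\lambda>W$, and so has $D(q)<0$. By compactness, $D(Q_n)$ is eventually below a negative constant at these steps. In the same way, it is eventually above a positive constant when $\lambda_n\le w-\zeta$. The increments of $\lambda_n$ tend to zero and $\sum\beta_n=\infty$, so $\limsup|\lambda_n-w|\le\zeta$. Since $\zeta$ was arbitrary, $\lambda_n\to w$. $\square$
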